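# Reflected Schrödinger Bridge Matching on Arbitrary Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge matching learns a Schrödinger bridge by regression, provided that the bridges and the transition score of the reference process can be computed. With reflection, this has confined the method to special cases such as Brownian motion in a cube. We remove this requirement on every convex body, for reflected Brownian motion with or without a smooth gradient drift. Simulated paths are cut at random points, which we call anchors. Between two anchors, the reference process run backwards is exactly a reflected SDE with an explicit drift. Without reference drift, the regression target is the ordinary Brownian bridge target, aimed at the last anchor.

Our guarantees assume marginals of finite entropy and exact solution of the SDEs and regressions. Started from a pretrained coupling, the algorithm preserves both marginals and converges in total variation to the reflected Schrödinger bridge. Started from the reference process, it has KL error $O(1/n)$ after $n$ regressions, with a constant polynomial in the dimension and the other problem parameters. The expected number of anchors per path is also polynomial, uniformly over the iterations. For the second start, this last bound assumes bounded densities.

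## 1 Introduction

A Schrödinger bridge (SB) is the path measure closest in relative entropy to a reference process, among those with prescribed initial and final laws. Iterative Markovian fitting (IMF) computes it through a sequence of regressions (Shi et al., 2023; Peluchetti, 2023). Each round joins the endpoints produced by the current model with reference bridges, and fits a new drift to the drift of those bridges.

Häggbom et al. (2026) brought IMF to reflected reference processes, which keep samples inside the data domain. Their algorithm needs a bridge sampler and the score of the reflected transition density. They obtain both from the method of images, which restricts them to zero drift and the unit cube. They leave other geometries and dynamics open.

We show that on a convex body neither ingredient is needed. Consider reflected Brownian motion and the simplest substitute for its bridge: add the Brownian bridge drift and reflect at the boundary. This *guided process* has the wrong law. Its density with respect to the true bridge is proportional to $e^{-A}$, where $A$ is a boundary integral along the path. Convexity makes $A$ increasing, so $e^{-A}$ is the probability that a random clock has not rung. The guided process is therefore the exact conditional law when the clock stays silent. When it rings, we record the current point as an *anchor* and restart the clock there. A modified clock handles gradient drifts.

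This gives an exact decomposition of the reference process into guided processes (Theorem 4.1), and hence a regression with a closed-form target (Proposition 4.2). The resulting algorithm never forms a full reference bridge. For marginals of finite entropy and exact updates, it still converges to the SB (Theorem 4.3). The expected number of anchors is bounded by a polynomial in the dimension, the geometry, the drift and the relative entropy of the model (Theorem 4.4).

**Notation.** Throughout, $D\subset\mathbb R^d$ is compact and convex. It contains the ball of radius $r$ about the origin and lies in the ball of radius $R$. We put $\kappa=R/r$, and write $n$ for the inward unit normal and $dS$ for surface measure. We use unit noise on $[0,T]$, so noise level $\sigma$ on $[0,1]$ corresponds to $T=\sigma^2$. The canonical process is $X$, the time marginals of a path measure $\Pi$ are $\Pi_t$, and its time reversal is $\operatorname{rev}\Pi$. The density of $\mathcal N(0,tI)$ is $G_t$. Measures and their Lebesgue densities share a symbol, and $C$ denotes absolute constants.

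## 2 Related work

### 2.1 Bridge matching and guided bridges

Diffusion SBs were first trained by iterative proportional fitting (IPF) (De Bortoli et al., 2021). The convergence results for IMF, including the exponential rates of Gentiloni Silveri et al. (2025), use exact reference bridges. Intractable bridges have been approximated variationally (Liu et al., 2024) or by neural networks (Heng et al., 2025). Noble et al. (2026) study IMF for references twisted by a potential.

Guided processes and their likelihood ratios are standard in diffusion bridge simulation (Delyon and Hu, 2006; Schauer et al., 2017). Poisson points are used to remove such ratios by Beskos and Roberts (2005) and, within a Gibbs sampler, by Wang et al. (2020). Restarting a process after extracting an explicit part of its transition law is Nummelin's (1978) splitting idea. We combine these ideas so that the drift on each piece is explicit, which is what a matching algorithm needs.

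### 2.2 Constrained generative modeling

Lou and Ermon (2023) train reflected diffusion models with explicit kernels on the cube. For general domains, Fishman et al. (2023) and Deng et al. (2024) use losses that contain the divergence of the network. The boundary term of such losses is studied by Wang and Kanamori (2026).

For driftless reflected Brownian motion, our anchors have the law of the classical walk on the boundary for the heat equation (Sabelfeld and Simonov, 2016; see also Bao et al., 2026). That chain is not new. Our bound on its length makes quantitative the energy argument behind the contractivity of double-layer operators (Steinbach and Wendland, 2001; Costabel, 2007).

## 3 Schrödinger bridge matching

Let $V\in C^2(\mathbb R^d)$ and $\beta=\sup_D|\nabla V|$. Let $m\propto e^{2V}$ be a probability density on $D$, so that $e^{-4\beta R}\le |D|m\le e^{4\beta R}$. The reference $\mathbb Q$ is the law of

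$$dX_t=\nabla V(X_t)\,dt+dW_t+n(X_t)\,dL_t,\qquad X_0\sim m,\tag{1}$$

where $L$ is the boundary local time. This includes reflected Brownian motion and the reflected Ornstein–Uhlenbeck process. We assume that the marginals $\pi_0,\pi_1$ satisfy

$$H:=\mathrm{KL}(\pi_0\|m)+\mathrm{KL}(\pi_1\|m)<\infty.$$

The SB $\mathbb P^*$ minimizes $\mathrm{KL}(\mathbb P\|\mathbb Q)$ subject to $\mathbb P_0=\pi_0$ and $\mathbb P_T=\pi_1$.

We use the following standard facts.

- **(R1)** For a Lipschitz drift, the reflected equation has a unique strong solution, continuous in its initial data. For every $z\in D$, $\langle z-X_t,n(X_t)\rangle\ge0$ holds $dL$-almost everywhere (Tanaka, 1979).
- **(R2)** The measure $\mathbb Q$ and the local time are invariant under time reversal. The semigroup $P_t$ has a symmetric, jointly continuous, positive density $p_t$ with respect to $m$. For measurable $\varphi\ge0$, $\mathbb E_{\mathbb Q}\int\varphi(t,X_t)\,dL_t=\frac12\int\!\int_{\partial D}\varphi\, m\,dS\,dt$ (Bass and Hsu, 1991; Chen, 1993; Fukushima et al., 2011; Gyrya and Saloff-Coste, 2011).
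- **(R3)** If $\mathrm{KL}(\Pi\|\mathbb Q)<\infty$, then under $\Pi$ the process solves (1) with an adapted drift $B$ in place of $\nabla V$. Its density is given by Girsanov's formula, and $\mathrm{KL}(\Pi\|\mathbb Q)=\mathrm{KL}(\Pi_0\|m)+\frac12\mathbb E_\Pi\int|B_t-\nabla V(X_t)|^2dt$ (Léonard, 2012).
- **(R4)** $\mathbb P^*$ is the unique measure of the form $f(X_0)g(X_T)\,\mathbb Q$ with marginals $\pi_0,\pi_1$ (Léonard, 2014).
- **(R5)** If $V=0$, then $p_t\le2^{d/2}e^{2R^2/t}$. This is the Li–Yau Harnack inequality between times $t$ and $2t$, integrated over $D$ (Li and Yau, 1986; Garofalo and Mondino, 2014, cover nonsmooth $D$).

IMF alternates two operations. The reciprocal projection keeps $(X_0,X_T)$ and redraws the rest of the path from $\mathbb Q$. The Markovian projection is as follows.

**Proposition 3.1.** *Let $\mathrm{KL}(\Pi\|\mathbb Q)<\infty$, let $B$ be the drift of $\Pi$, and put $b(t,x)=\mathbb E_\Pi[B_t\mid X_t=x]$. Girsanov's formula defines a Markov solution $\mathbb M$ of the reflected SDE with drift $b$ and initial law $\Pi_0$. It satisfies $\mathbb M_t=\Pi_t$ for all $t$ and $\mathrm{KL}(\mathbb M\|\mathbb Q)\le\mathrm{KL}(\Pi\|\mathbb Q)$. If $\Pi$ is Markov, then $\mathbb M=\Pi$.*

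We call $b$ the *Markov drift* of $\Pi$. Results of this kind are known (Gyöngy, 1986; Cattiaux and Léonard, 1994; Häggbom et al., 2026). Appendix A.1 proves the version we need.

## 4 Anchored Schrödinger bridge matching

### 4.1 Anchors and guided processes

Put $\theta=\beta/\sqrt d$. For $\tau>0$, define

$$\gamma(\tau)=\frac1\tau+\frac\theta{\sqrt\tau},\qquad k_0(\tau,u)=\frac{3\theta|u|^2}{4\tau^{3/2}}+\frac{\theta^2|u|^2}{2\tau}+\frac{\theta d}{2\sqrt\tau}+\frac{\beta^2}2,$$

$$k(\tau,w,z)=k_0(\tau,w-z)-\gamma(\tau)\langle\nabla V(w),w-z\rangle .$$

We check in Appendix A.2 that $0\le k\le2k_0$. For reflected Brownian motion, simply $\gamma(\tau)=1/\tau$ and $k=0$.

The *clock* started at $(s,z)$ is

$$A_t=\int_s^t\gamma(t'-s)\,\langle z-X_{t'},n(X_{t'})\rangle\,dL_{t'}+\int_s^tk(t'-s,X_{t'},z)\,dt'.\tag{2}$$

It is nondecreasing by (R1). It can be updated during simulation from the displacement $n\,dL$ that the reflection applies.

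Set $(S_0,Z_0)=(0,X_0)$. Let $S_{j+1}$ be the first time that the clock started at $(S_j,Z_j)$ reaches a fresh standard exponential variable, and put $Z_{j+1}=X_{S_{j+1}}$. These are the *anchors*. Let $N$ be the number of $j\ge1$ with $S_j<T$. The *skeleton* consists of anchors $0,\dots,N$ and the point $(T,X_T)$. It divides $[0,T]$ into $N+1$ *windows*.

The *guided process* from $w$ to $z$ in time $\tau_0$ solves

$$dY_t=\big[\nabla V(Y_t)+\gamma(\tau_0-t)(z-Y_t)\big]dt+dW_t+n(Y_t)\,dL_t,\qquad Y_0=w.\tag{3}$$

It reaches $z$ at time $\tau_0$. We denote its law by $\Gamma(\tau_0,w,z)$.

**Theorem 4.1.** *Under $\mathbb Q$, the number $N$ is almost surely finite. Given the skeleton, the restrictions of $X$ to the windows are independent. If $(s,z)$ and $(s',z')$ are consecutive points of the skeleton, then $(X_{s'-t})_{0\le t\le s'-s}$ has conditional law $\Gamma(s'-s,z',z)$.*

The proofs for this section are in Appendix A. The key step here is that the reference process, killed when its clock rings, has an explicit density. For $V=0$ this density is a Gaussian restricted to $D$.

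### 4.2 The regression target

For $\mathbb M\ll\mathbb Q$, define the *anchored projection* as follows. Draw a path from $\mathbb M$ and place its anchors. Keep only the skeleton, and fill each window with an independent reversed guided process as in Theorem 4.1.

**Proposition 4.2.** *Let $\mathrm{KL}(\mathbb M\|\mathbb Q)<\infty$, and let $\Pi$ be the anchored projection of $\mathbb M$.*

*(i) The endpoint coupling is unchanged, and $\mathrm{KL}(\Pi\|\mathbb Q)\le\mathrm{KL}(\mathbb M\|\mathbb Q)$. If $\mathbb M$ is a mixture of $\mathbb Q$-bridges, then $\Pi=\mathbb M$.*

*(ii) Under $\Pi$, put $Y_t=X_{T-t}$. Let $(S,Z)$ be the last anchor before time $T-t$, and set*

$$U_t=\nabla V(Y_t)+\gamma(T-t-S)\,(Z-Y_t).\tag{4}$$

*Then $\mathbb E\int_0^T|U_t|\,dt<\infty$, and the Markov drift of $\operatorname{rev}\Pi$ is $b(t,y)=\mathbb E[U_t\mid Y_t=y]$.*

Consequently, for bounded $v$, the loss

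$$\mathcal L(v)=\mathbb E\int_0^T\big(|v(t,Y_t)|^2-2\langle v(t,Y_t),U_t\rangle\big)\,dt\tag{5}$$

equals $\mathbb E\int|v-b|^2dt$ up to a constant. It involves no heat kernel and no derivative of $v$. For $V=0$ the target is $(Z-Y_t)/(T-t-S)$. As in ordinary bridge matching, the target is singular at the end of a window, but its integral over a window has bounded second moment (Lemma A.1).

Write $\pi_n$ for $\pi_{n\bmod2}$.

> **Algorithm 1 (anchored SB matching).** Choose an initial drift $b_0$. For $n=0,1,\dots$:
>
> 1. Simulate the reflected SDE with drift $b_n$ and initial law $\pi_n$. Call its law $\mathbb M^n$.
> 2. Run the clock (2) along each path and cache the skeleton.
> 3. Generate training points by running (3) backwards across the windows.
> 4. Let $b_{n+1}$ be the regression function of the target (4).

The direction of time alternates. We write $\mathbb P^n=\mathbb M^n$ for even $n$ and $\mathbb P^n=\operatorname{rev}\mathbb M^n$ for odd $n$.

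For pretraining, join independent endpoints by guided processes:

$$\Pi^{\rm pre}=\int\Gamma(T,x,y)\,\pi_0(dx)\,\pi_1(dy).$$

Its Markov drift is the regression function of $\nabla V(X_t)+\gamma(T-t)(X_T-X_t)$.

### 4.3 Convergence

Put

$$\Lambda=d+\frac{d^2T}{r^2}+\frac{R^2}T+\beta^2(T+R^2).$$

**Theorem 4.3.** *Assume $H<\infty$ and that each step of Algorithm 1 is exact.*

*(i) Let $b_0$ be the Markov drift of a path measure with marginals $\pi_0,\pi_1$ and finite entropy relative to $\mathbb Q$. Then every $\mathbb P^n$ has marginals $\pi_0,\pi_1$, the sequence $\mathrm{KL}(\mathbb P^n\|\mathbb Q)$ is nonincreasing, and*

$$\|\mathbb P^n-\mathbb P^*\|_{\rm TV}\to0$$

*on path space. One admissible start is $\Pi^{\rm pre}$, which satisfies $\mathrm{KL}(\Pi^{\rm pre}\|\mathbb Q)\le H+C\Lambda$.*

*(ii) Let $b_0=\nabla V$. Then*

$$\mathrm{KL}(\mathbb P^*\|\mathbb P^n)\le C\Lambda^2/n\qquad(n\ge2).$$

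*If $H_\infty:=\sum_{i=0}^1\log\sup(\pi_i/m)$ is finite, then also $\mathrm{KL}(\mathbb P^n\|\mathbb Q)\le H_\infty+C\Lambda$ for all $n$.*

In (ii) the iterates are those of IPF, as for ordinary bridge matching (Shi et al., 2023). The rate follows the known argument for Sinkhorn's algorithm (Dvurechensky et al., 2018). What is new in (ii) is that each iterate comes from a regression with a closed-form target.

### 4.4 The number of anchors

**Theorem 4.4.** *For every path measure $\mathbb M\ll\mathbb Q$,*

$$\mathbb E_{\mathbb M}N\le C\Big[\Big(\frac{d^2}{r^2}+\kappa^6d\beta^2\Big)T+\kappa^2\big(\mathrm{KL}(\mathbb M\|\mathbb Q)+\beta R+\log2\kappa\big)\Big].$$

In particular, every iterate started from $\Pi^{\rm pre}$ satisfies

$$\mathbb E N\le C\big[\kappa^2(H+\Lambda)+\kappa^6d\beta^2T\big].$$

For the start $b_0=\nabla V$, the same holds with $H_\infty$ in place of $H$. The bound does not depend on the curvature of $\partial D$ or on its number of faces.

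### 4.5 Limitations and comparison

On the cube, Häggbom et al. (2026) sample training points in closed form and cache only endpoints. We cache $N+2$ points per path, and a training point requires simulating (3) on one window. That simulation does not evaluate the network. In exchange, the method applies to every convex body and to gradient drifts. Deng et al. (2024) allow more general domains and drifts, but need a divergence term and entire paths.

We do not bound discretization, statistical or optimization errors. We prove no rate for the marginal-preserving start in Theorem 4.3(i).

## 5 Examples

**The interval.** Let $D=[0,1]$, $V=0$ and $X_0=z\in(0,1)$. By Lemma A.2, the density of $X_T$ on $\{N=0\}$ is $G_T(w-z)$. The first anchor falls at $0$ with time density equal to half the first-passage density of free Brownian motion. Its window has density $2G_{T-s}(w)$, and convolution gives $G_T(w+z)$. Continuing in this way, the event $\{N=j\}$ contributes the two images of $z$ obtained by $j$ reflections. The anchors thus reproduce the method of images.

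**The ball.** Let $D$ be the ball of radius $r$, with $V=0$ and $d\ge3$. Under the reference, the times between boundary anchors are independent. By Step 1 of Appendix A.3, each has the law of $4r^2\xi_1^2/|\xi|^4$ for a standard Gaussian vector $\xi$. Their mean is $4r^2/(d(d-2))$, so

$$\mathbb E_{\mathbb Q}N/T\to d(d-2)/(4r^2)\qquad(T\to\infty).$$

The term $d^2T/r^2$ in Theorem 4.4 therefore has the right order.

## 6 Discussion

Bridge matching does not require tractable reference bridges. On a convex body, it is enough to condition on a skeleton of polynomial expected size, given which the reference has an explicit drift. The decomposition uses an explicit subsolution of the reference heat equation, and the clock measures how far it is from being a solution. Suitable subsolutions may give similar algorithms for nonconvex domains, non-gradient drifts and manifolds. We leave these cases open.

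## A Theory and proofs

### A.1 The Markovian projection

*Proof of Proposition 3.1.* Let $\mathbb M$ have density

$$\frac{\Pi_0}{m}(X_0)\exp\Big(\int_0^T\langle b-\nabla V,dW\rangle-\frac12\int_0^T|b-\nabla V|^2dt\Big)$$

with respect to $\mathbb Q$, set to zero where the last integral is infinite. Its mass is at most one. At each time, the density is a functional of the past times a functional of the future. So $\mathbb M$ is Markov once we know that its mass is one.

Cut $[0,T]$ into $2^j$ equal cells. Start from $\Pi_0$, and on each cell follow the law of $\Pi$ given the position at the left end of the cell. Call the result $\Pi^j$. On each cell, the path has the same law under $\Pi^j$ and $\Pi$. On a cell starting at $s$, the drift of $\Pi^j$ is $B^j_t=\mathbb E_\Pi[B_t\mid X_{[s,t]}]$.

By Blumenthal's law for the reversed reference, these conditioning $\sigma$-fields decrease to $\sigma(X_t)$ up to null sets. Backward martingale convergence and dominated convergence give

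$$\varepsilon_j:=\mathbb E_{\Pi^j}\int_0^T|B^j_t-b(t,X_t)|^2dt\to0,$$

since the expectation can be computed cell by cell under $\Pi$.

Girsanov's formula gives $\mathbb E_{\Pi^j}\log(d\Pi^j/d\mathbb M)=\varepsilon_j/2$. By Jensen's inequality, $\mathbb M$ has mass at least $e^{-\varepsilon_j/2}$, hence mass one. By Pinsker's inequality, $\Pi^j\to\mathbb M$ in total variation. Thus $\mathbb M_t=\Pi_t$, and the entropy bound follows from (R3) and Jensen's inequality. If $\Pi$ is Markov, every $\Pi^j$ equals $\Pi$. ∎

### A.2 A single window

Define

$$\psi(\tau,u)=G_\tau(u)\exp\Big(-\frac{\theta|u|^2}{2\sqrt\tau}-2\theta d\sqrt\tau-\frac{\beta^2\tau}2\Big).$$

Differentiating $\psi(\tau,w-z)$ in $w$ and $\tau$ gives

$$\nabla\log\psi=\gamma(\tau)(z-w),\qquad\big(\tfrac12\Delta+\nabla V\cdot\nabla-\partial_\tau\big)\psi=k\psi.\tag{6}$$

Since $\beta^2=\theta^2d$, the AM–GM inequality gives

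$$\frac{\beta|u|}\tau\le\frac{3\theta|u|^2}{4\tau^{3/2}}+\frac{\theta d}{3\sqrt\tau},\qquad\frac{\beta\theta|u|}{\sqrt\tau}\le\frac{\theta^2|u|^2}{2\tau}+\frac{\beta^2}2.$$

Hence $\gamma\beta|u|\le k_0$, and so $0\le k\le2k_0$. Also $\psi\le G_\tau$ and $\gamma\psi\le G_\tau/\tau$, because $1+\theta\sqrt\tau\le e^{2\theta d\sqrt\tau}$.

**Lemma A.1.** *For $\tau_0\le T$, the solution of (3) converges almost surely to $z$. The $L^2$ norm of $\int_0^{\tau_0}\gamma(\tau_0-t)|Y_t-z|\,dt$ is bounded in terms of $R,d,\beta,T$ only.*

*Proof.* Put $\tau=\tau_0-t$ and $y(t)=\mathbb E|Y_t-z|^2$. By (R1), reflection does not increase $|Y-z|$. Itô's formula and the inequality $2\beta|u|\le2\theta|u|^2/\sqrt\tau+\frac12\beta\sqrt{d\tau}$ give

$$y'\le-2y/\tau+d+\tfrac12\beta\sqrt{d\tau}.$$

Integrating the derivative of $y/\tau^2$ yields

$$y\le4R^2(\tau/\tau_0)^2+d\tau+\beta\sqrt d\,\tau^{3/2}.$$

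Minkowski's inequality now bounds the integral. In particular, the drift is almost surely integrable up to $\tau_0$. So $Y$ solves a Skorokhod problem with continuous input on $[0,\tau_0]$ and has a limit there. The limit is $z$ because $y\to0$. ∎

For $z\in D$, let $\omega(z)=\lim_{t\downarrow0}\int_DG_t(w-z)\,dw$. This is the Gaussian measure of the tangent cone at $z$, so $0<\omega(z)\le1$. Define a measure on $D$ by

$$\nu_t(dw)=\frac{\psi(t,w-z)\,m(w)}{\omega(z)\,m(z)}\,dw.$$

**Lemma A.2.** *Start the reference process and its clock at $(0,z)$, for any $z\in D$. Then $S_1>0$ almost surely, and the following hold.*

*(i) On $\{S_1>t\}$, the position $X_t$ has sub-probability law $\nu_t$. Given this event and $X_t=w$, the reversed path has law $\Gamma(t,w,z)$.*

*(ii) Given $(S_1,Z_1)=(t,w)$, the reversed path on $[0,t]$ has law $\Gamma(t,w,z)$.*

*(iii) The law of $(S_1,Z_1)$ is*

$$\frac{\psi(t,w-z)\,m(w)}{\omega(z)\,m(z)}\Big[\tfrac12\gamma(t)\langle z-w,n(w)\rangle\,dS(w)+k(t,w,z)\,dw\Big]dt .$$

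*Proof.* (i) Fix $0<\varepsilon<t$. Under the stationary reference, the reversed path $Y_s=X_{t-s}$ again solves (1), by (R2). Apply Itô's formula to $\log\psi(t-s,Y_s-z)$ on $[0,t-\varepsilon]$. By (6),

$$\exp\Big(\int\langle\nabla\log\psi,dW\rangle-\frac12\int|\nabla\log\psi|^2ds\Big)=\frac{\psi(\varepsilon,X_\varepsilon-z)}{\psi(t,X_t-z)}\,e^{-(A_t-A_\varepsilon)}.$$

Here $W$ drives $Y$, and $A_t-A_\varepsilon$ denotes the integrals in (2) over $[\varepsilon,t]$. The integrand $\nabla\log\psi$ is bounded, so the left side is the Girsanov density of the guided dynamics. Therefore, for bounded functionals $F$ of the path on $[\varepsilon,t]$,

$$\mathbb E_{X_\varepsilon\sim\nu_\varepsilon}\big[e^{-(A_t-A_\varepsilon)}F(X)\big]=\int\nu_t(dw)\,\mathbb E_{\Gamma(t,w,z)}\big[F(Y_{t-\cdot})\big].\tag{7}$$

Since the weight on the left is at most one, $\nu_\varepsilon P_{t-\varepsilon}\ge\nu_t$. As $\varepsilon\downarrow0$, we have $\nu_\varepsilon\to\delta_z$ weakly, so continuity of $p$ gives $\delta_zP_t\ge\nu_t$ for every $t$. Because $\nu_\varepsilon(D)\to1$, it follows that $\|\delta_zP_\varepsilon-\nu_\varepsilon\|_{\rm TV}\to0$.

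We may therefore replace $\nu_\varepsilon$ by $\delta_zP_\varepsilon$ in (7), with an error that vanishes as $\varepsilon\downarrow0$. Keep $F$ fixed and let $\varepsilon\downarrow0$. The weights decrease to $e^{-A_t}$, the conditional probability of $\{S_1>t\}$. This proves (i). As $\nu_t(D)\to1$ when $t\downarrow0$, we also get $S_1>0$. In particular, the clock is almost surely finite.

(ii) Let $s_j$ be the largest multiple of $2^{-j}$ below $S_1$. Given $\{S_1>t\}$ and $X_t$, the later path and the residual exponential variable are independent of the earlier path. Apply this on each event $\{s_j=t\}=\{t<S_1\le t+2^{-j}\}$.

By (i), given $(S_1,Z_1,X_{s_j})$, the reversed path on $[0,s_j]$ has law $\Gamma(s_j,X_{s_j},z)$. Now let $j\to\infty$, testing against bounded continuous functionals of the path after a fixed positive time. On that range the guided drift is Lipschitz, so (R1) gives continuity of its law in the initial time and position. This proves (ii).

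(iii) For continuous $\varphi$ with compact support in $t>0$,

$$\mathbb E\,\varphi(S_1,Z_1)=\mathbb E\int\varphi(t,X_t)\,e^{-A_t}\,dA_t.$$

The $dt$ part of $dA$ is evaluated by (i). For the $dL$ part, split time into short intervals. On an interval starting at $s$, part (i) and the Markov property give an expectation under the stationary reference, with weight

$$\frac{\psi(s,X_s-z)\,e^{-(A_t-A_s)}}{\omega(z)\,m(z)}.$$

As the mesh tends to zero, the numerator tends boundedly to $\psi(t,X_t-z)$. The local time formula in (R2) gives the surface term. ∎

### A.3 Counting the anchors

*Proof of Theorem 4.4.* Put

$$K=20\kappa^2,\qquad\lambda=\frac{d^2}{16R^2}+400K^2d\beta^2 .$$

We bound an exponential moment of $N$ under $\mathbb Q$, and then change measure.

**Step 1: comparison with Gaussian rays.** Let $\xi\sim\mathcal N(0,I)$ and $\ell=\max\{a\ge0:z+a\xi\in D\}$. Then $\Pr(\ell>0)=\omega(z)$. On $\{\ell>0\}$, the change of variables $\xi=(w-z)/\sqrt t$ shows that $(\ell^2,z+\ell\xi)$ has law

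$$\frac{\langle z-w,n(w)\rangle}{2t}\,G_t(w-z)\,dS(w)\,dt.$$

Define

$$J_0f(z)=\mathbb E\big[e^{-\lambda\ell^2}f(z+\ell\xi);\ \ell>0\big],\qquad J_1f(z)=\mathbb E\big[e^{-\lambda\ell^2}f(z+\ell\xi)\big],$$

$$J_2f(z)=\int_Df(w)\,q(w-z)\,dw,\qquad q(u)=2\int_0^\infty e^{-\lambda t}k_0(t,u)\,G_t(u)\,dt.$$

Thus $J_1=J_0+(1-\omega)I$. A Gaussian integration gives

$$\|q\|_1=\tfrac52\beta\sqrt{\pi d/\lambda}+2\beta^2/\lambda\le\frac1{4K}.\tag{8}$$

By Lemma A.2(iii) and the bounds on $\psi$, $\gamma\psi$ and $k$, for $f\ge0$,

$$\mathbb E_z\Big[e^{-\lambda S_1}f(Z_1)\frac{m(z)}{m(Z_1)}\Big]\le\omega(z)^{-1}(J_0+J_2)f(z).$$

Iterate using the strong Markov property. The ratios of $m$ telescope. With $\mu$ the uniform law on $D$,

$$\mathbb Q(N\ge j)\le e^{\lambda T+4\beta R}\,\mu\big(\omega^{-1}(J_0+J_2)\big)^j1.$$

Next, for $a\ge1$,

$$\sum_ja^j\big(\omega^{-1}(J_0+J_2)\big)^j1\le\sum_ja^j(J_1+J_2)^j1.\tag{9}$$

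To see this, expand the right side into products of $(1-\omega)I$ and $J_0+J_2$. Discard the products ending in $(1-\omega)I$. Then sum over the number of factors $(1-\omega)I$ preceding each $J_0+J_2$, using $\sum_ia^i(1-\omega)^i\ge\omega^{-1}$.

**Step 2: an extension operator.** For $E\subset\mathbb R^d$, write

$$\langle f,h\rangle_E=\int_E\big(\tfrac12\nabla f\cdot\nabla h+\lambda fh\big),$$

and omit the subscript when $E=\mathbb R^d$. Let $\varrho$ be the gauge of $D$. It satisfies $|\nabla\varrho|\le1/r$, $|x|\le R\varrho(x)$ and $x\cdot\nabla\varrho=\varrho$. Extend a Lipschitz function $f$ from $D$ by

$$\mathcal Ef(x)=\varrho(x)^{-d}f\big(x/\varrho(x)^2\big),\qquad x\notin D.$$

The map $x\mapsto x/\varrho^2$ has derivative $\varrho^{-2}(I-2x\nabla\varrho^{\mathsf T}/\varrho)$. On $D^c$, its operator norm is at most $3\kappa$ and its determinant has absolute value $\varrho^{-2d}$. Changing variables gives

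$$\int_{D^c}(\mathcal Ef)^2=\int_Df^2,\qquad\int_{D^c}|\nabla\mathcal Ef|^2\le18\kappa^2\int_D|\nabla f|^2+\frac{2d^2}{r^2}\int_Df^2.$$

Since $d^2/r^2\le16\kappa^2\lambda$, we obtain

$$\|\mathcal Ef\|^2\le K\|f\|_D^2.\tag{10}$$

By density, this holds on the Sobolev space $H^1$ of the interior of $D$.

**Step 3: contraction.** Let $g_\lambda=\int_0^\infty e^{-\lambda t}G_t\,dt$. For a finite positive measure $\nu$, put

$$\|\nu\|_*=\|g_\lambda*\nu\|=\sup\{\nu(f):f\in C_c^\infty,\ \|f\|\le1\}.$$

Equivalently, $\|\nu\|_*^2=\iint g_\lambda(x-y)\,\nu(dx)\nu(dy)$. So this norm is monotone in $\nu$.

For $f\in C_c^\infty$, convexity and the fundamental theorem of calculus give

$$f(z)-e^{-\lambda\ell^2}f(z+\ell\xi)=\int_0^\infty1_{\{z+\sqrt t\xi\in D\}}\,e^{-\lambda t}\Big(\lambda f-\frac{\xi\cdot\nabla f}{2\sqrt t}\Big)(z+\sqrt t\xi)\,dt.$$

Taking expectations yields $f(z)-J_1f(z)=\langle g_\lambda(\cdot-z),f\rangle_D$. The same computation on $\mathbb R^d$ yields $f(z)=\langle g_\lambda(\cdot-z),f\rangle$.

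Let $\nu$ be supported in $D$ with $\|\nu\|_*<\infty$, and put $h=g_\lambda*\nu$. Subtracting the two identities gives $(\nu J_1)(f)=\langle h,f\rangle_{D^c}$. Hence $\|\nu J_1\|_*\le\|h\|_{D^c}$.

The function $h$ is orthogonal to $C_c^\infty(D^c)$. The difference $h-\mathcal Eh$ vanishes on $D$, so it lies in the closure of that space. By (10),

$$\|h\|^2=\langle h,\mathcal Eh\rangle\le\sqrt K\,\|h\|\,\|h\|_D .$$

Therefore $\|h\|_{D^c}^2\le(1-1/K)\|h\|^2$, and

$$\|\nu J_1\|_*\le\Big(1-\frac1{2K}\Big)\|\nu\|_*.$$

Also $\nu J_2\le q*\nu$, so (8) gives $\|\nu J_2\|_*\le\|\nu\|_*/(4K)$.

**Step 4: conclusion.** Testing against $\mathcal E1$ gives $\nu(D)\le\sqrt{K\lambda|D|}\,\|\nu\|_*$. Moreover, $\|\mu\|_*^2\le1/(\lambda|D|)$. Step 3 now gives

$$\mu(J_1+J_2)^j1\le\sqrt K\,e^{-j/(4K)}.$$

Taking $a=e^{1/(8K)}$ in (9), we conclude that

$$\mathbb E_{\mathbb Q}\,e^{N/(8K)}\le9K^{3/2}e^{\lambda T+4\beta R}.\tag{11}$$

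The exponential variables have the same law under $\mathbb M$ and $\mathbb Q$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E_{\mathbb M}N\le8K\big(\mathrm{KL}(\mathbb M\|\mathbb Q)+\lambda T+4\beta R+\log(9K^{3/2})\big).$$

Substituting $K$ and $\lambda$ proves the theorem. ∎

### A.4 The decomposition and the target

*Proof of Theorem 4.1.* Finiteness follows from (11). The anchor times are stopping times in the filtration that includes the clocks. By the strong Markov property, each window depends on the earlier ones only through its initial anchor. The windows are therefore independent given their endpoints. Apply Lemma A.2(ii) to the completed windows and Lemma A.2(i) to the last one. ∎

*Proof of Proposition 4.2.* (i) Write $\bar{\mathbb M},\bar{\mathbb Q},\bar\Pi$ for the joint laws of path and skeleton, and put $\zeta=d\mathbb M/d\mathbb Q$. The anchors are placed by the same rule under $\mathbb M$ and $\mathbb Q$, so $d\bar{\mathbb M}/d\bar{\mathbb Q}=\zeta$. By Theorem 4.1,

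$$\frac{d\bar\Pi}{d\bar{\mathbb Q}}=\mathbb E_{\bar{\mathbb Q}}[\zeta\mid\text{skeleton}].\tag{12}$$

The skeleton contains both endpoints. So their coupling is unchanged, and $\Pi=\mathbb M$ when $\zeta$ depends only on the endpoints. The chain rule and data processing give

$$\mathrm{KL}(\mathbb M\|\mathbb Q)\ge\mathrm{KL}(\Pi\|\mathbb Q)+\mathrm{KL}(\bar{\mathbb M}\|\bar\Pi).\tag{13}$$

(ii) Integrability follows from Lemma A.1 and Theorem 4.4. In the filtration generated by the skeleton and the past of $Y$, the process $Y$ has drift $U$. Its reflection term is the same path functional as under $\mathbb Q$. Indeed, guided and reference dynamics are equivalent on compact subintervals of each window, and both reflection terms are continuous.

Projecting onto the natural filtration of $Y$ shows that its drift there is $\mathbb E[U_t\mid Y_{[0,t]}]$. Conditioning further on $Y_t$ gives the Markov drift. The same argument applies to $\Pi^{\rm pre}$, with its endpoints in place of the skeleton. ∎

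### A.5 Convergence

We first record that

$$e^{-C\Lambda}\le\frac{\psi(T,w-z)}{m(z)}\le p_T(z,w)\le e^{C\Lambda},\qquad w,z\in D.\tag{14}$$

The first inequality follows from the definition of $\psi$, using $|w-z|\le2R$ and $|D|\ge(2r/\sqrt d)^d$. The second follows from Lemma A.2(i). For the third, Girsanov's formula, Cauchy–Schwarz and (R5) give

$$|P_tf(x)|^2\le e^{\beta^2t}\,2^{d/2}e^{2R^2/t}\,e^{4\beta R}\,\|f\|_{L^2(m)}^2 .$$

Now use $\sup p_T=\|P_{T/2}\|_{L^2(m)\to L^\infty}^2$.

*Proof of Theorem 4.3(i).* **The pretrained start.** Apply Lemma A.2(i) in reversed time, starting from $y=X_T$, which is almost surely interior. With $x=X_0$ and $A'$ the clock of the reversed path,

$$\frac{d\Pi^{\rm pre}}{d\mathbb Q}=\frac{\pi_0}m(x)\,\frac{\pi_1}m(y)\,\frac{m(y)}{\psi(T,x-y)}\,e^{-A'_T}.$$

Since $A'\ge0$, (14) gives $\mathrm{KL}(\Pi^{\rm pre}\|\mathbb Q)\le H+C\Lambda$.

**Entropy decrease.** Both projections preserve the endpoint marginals. So $\mathbb M^{n+1}$ is exactly the Markovian projection of the reversed anchored projection of $\mathbb M^n$. Let $\delta_n$ be the last term of (13) for $\mathbb M^n$. By Proposition 3.1 and reversibility,

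$$\mathrm{KL}(\mathbb M^{n+1}\|\mathbb Q)\le\mathrm{KL}(\mathbb M^n\|\mathbb Q)-\delta_n .$$

Thus $\delta_n\to0$, and the densities $\zeta_n=d\mathbb M^n/d\mathbb Q$ are uniformly integrable. We treat even $n$. The argument for odd $n$ exchanges $\pi_0$ and $\pi_1$.

**The density depends asymptotically only on the endpoints.** Let $A$ be the clock started at $(0,X_0)$. Given the path, the event $\{N=0\}$ has probability $e^{-A_T}>0$. On this event the skeleton is $(X_0,X_T)$, so (12) equals some function $a_n(X_0,X_T)$. Pinsker's inequality, restricted to this event, gives

$$\mathbb E_{\mathbb Q}\big[e^{-A_T}\,|\zeta_n-a_n(X_0,X_T)|\big]\le\sqrt{2\delta_n}.$$

Hence $\zeta_n-a_n\to0$ in probability, and $\zeta_n\wedge c-a_n\wedge c\to0$ in $L^1(\mathbb Q)$ for each $c$. By uniform integrability, the $L^1$ distance from $\zeta_n$ to the functions of the endpoints tends to zero. Writing $\eta_n(X_0,X_T)=\mathbb E_{\mathbb Q}[\zeta_n\mid X_0,X_T]$, we get

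$$\|\zeta_n-\eta_n(X_0,X_T)\|_{L^1(\mathbb Q)}\to0.\tag{15}$$

**The density asymptotically factorizes.** Both $\mathbb M^n$ and $\mathbb Q$ are Markov, so there are $\phi_n,\chi_n\ge0$ with

$$\mathbb E_{\mathbb Q}[\zeta_n\mid X_0,X_{T/2},X_T]=\phi_n(X_0,X_{T/2})\,\chi_n(X_{T/2},X_T).$$

By (15), this product differs from $\eta_n(X_0,X_T)$ by $o(1)$ in $L^1(\mathbb Q)$. The law of $(X_0,X_{T/2},X_T)$ has density bounded below with respect to $m^{\otimes3}$. By Fubini's theorem, there are points $w_n$ such that $f_n=\phi_n(\cdot,w_n)$ and $g_n=\chi_n(w_n,\cdot)$ satisfy $\|\eta_n-f_n\otimes g_n\|_{L^1(m\otimes m)}\to0$. Since $p_T$ is bounded,

$$\|\zeta_n-f_n(X_0)g_n(X_T)\|_{L^1(\mathbb Q)}\to0.\tag{16}$$

**Identification of the limit.** For large $n$, rescale so that $m(f_n)=1$. By (14) and (16), $m(g_n)$ is then bounded above and away from zero. The functions $P_Tf_n$ and $P_Tg_n$ are therefore equicontinuous, and bounded above and away from zero. Any subsequence has a further subsequence along which they converge uniformly, to positive functions $F$ and $F'$ respectively.

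Taking marginals in (16) gives $f_nP_Tg_n\to\pi_0/m$ and $g_nP_Tf_n\to\pi_1/m$ in $L^1(m)$. Thus $f_n\to f:=\pi_0/(mF')$ and $g_n\to g:=\pi_1/(mF)$ in $L^1(m)$. Along this subsequence, $\mathbb M^n$ converges in total variation to $f(X_0)g(X_T)\,\mathbb Q$. The limit has marginals $\pi_0,\pi_1$, so it is $\mathbb P^*$ by (R4). Hence the whole sequence converges. ∎

*Proof of Theorem 4.3(ii).* Put $h_0=1$ and $h_{n+1}=(\pi_n/m)/P_Th_n$. We claim that

$$\mathbb M^n=h_{n+1}(X_0)\,h_n(X_T)\,\mathbb Q .$$

This holds for $n=0$. Such a measure has finite entropy by (14) and $H<\infty$. It is both Markov and a mixture of $\mathbb Q$-bridges, so the two projections leave it and its reversal unchanged. Restarting the reversal from $\pi_{n+1}$ replaces $h_n$ by $h_{n+2}$. This proves the claim by induction.

Let $\Delta=\log(\sup p_T/\inf p_T)$, which is at most $C\Lambda$ by (14). For every nonzero integrable $h\ge0$, the oscillation of $\log P_Th$ is at most $\Delta$.

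Write $\mathbb P^*=f(X_0)g(X_T)\,\mathbb Q$ and $e_n=\mathrm{KL}(\mathbb P^*\|\mathbb P^n)$. Take $n\ge1$ even; the odd case is symmetric. Let $\rho=\mathbb P^n_T$. Where $\pi_1>0$, we have $g/h_n=P_Th_{n-1}/P_Tf$, whose logarithm has oscillation at most $2\Delta$. The measures $\mathbb P^*$ and $\mathbb P^n$ have the same initial law, so

$$e_n\le e_n+\mathrm{KL}(\mathbb P^n\|\mathbb P^*)=\int\log\frac g{h_n}\,d(\pi_1-\rho)\le2\Delta\,\|\pi_1-\rho\|_{\rm TV}.$$

Since $d\mathbb P^{n+1}/d\mathbb P^n=(\pi_1/\rho)(X_T)$, Pinsker's inequality gives

$$e_n-e_{n+1}=\mathrm{KL}(\pi_1\|\rho)\ge2\|\pi_1-\rho\|_{\rm TV}^2\ge\frac{e_n^2}{2\Delta^2}.$$

So $1/e_{n+1}\ge1/e_n+1/(2\Delta^2)$, and $e_n\le2\Delta^2/(n-1)$ for $n\ge2$.

Finally, for $n\ge1$, the identity $m(h_nP_Th_{n-1})=1$ gives $m(h_n)\,m(h_{n-1})\ge1/\sup p_T$. By (14), $P_Th_n(x)\,P_Th_{n-1}(y)\ge e^{-C\Lambda}$ for all $x,y$. Hence $d\mathbb M^n/d\mathbb Q\le e^{H_\infty+C\Lambda}$. For $n=0$ this bound is immediate. It gives the stated entropy bound. ∎
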